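# Phase retrieval with a Gaussian background: a sharp threshold for global convergence of error reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real cubic sample of $n$ pixels in dimension $d$ is placed in $k$ known standard Gaussian pixels, and one Fourier modulus is recorded without oversampling. The whole array is at least five times as wide as the sample. We determine how much background makes the error reduction algorithm converge from every starting point. For a standard Gaussian sample there is a sharp threshold at $k=\kappa_d\,n\log n$ as $n\to\infty$. Above it, with high probability, convergence is linear at a rate independent of $n$ and is stable under measurement noise and bias of the background. Below it, with high probability, the algorithm has a spurious fixed point. The constant $\kappa_d>0$ is given by a variational formula and is at most $24(16/27)^{d/2}$. With a larger constant in place of $\kappa_d$, convergence holds simultaneously for all samples whose spectrum is bounded by a small multiple of the background level. With a smaller constant, a Gaussian sample has spurious local minima that trap open sets of starting points.

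**Keywords:** phase retrieval, background information, error reduction, global convergence, sharp threshold

## 1 Introduction

Fourier phase retrieval asks for a signal given the modulus of its Fourier transform. It arises in crystallography, astronomy and diffraction imaging. It has two difficulties: the solution may not be unique, and the constraint is not convex.

Known values of the signal can restore uniqueness; see [6], and [7] for examples where they fail to. Yuan and Wang [1] attach a known Gaussian background of length $k$ to a sample of length $n$. They show that $k\ge 3n-1$ gives exact uniqueness without oversampling. A multidimensional version appears in [2].

The classical algorithm is error reduction [3, 4]. It never increases the error, but it is known to stagnate [5]. Its recovery guarantees concern other measurements. For Gaussian sensing vectors it succeeds from a good initial point [8, 9], and it has no stagnation points given order $n^2$ measurements [9]. For coded diffraction patterns it converges locally [10]. Benign landscapes of related losses are known for Gaussian measurements [11], Gaussian affine measurements [12], and overparameterized coded diffraction [13].

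The method used in [1] is projected gradient descent with unit step, which is error reduction. Theorem 3.1 of [1] shows that a feasible point at which the *unprojected* gradient vanishes is the true signal. It does not cover the fixed points of the projected iteration. The authors observe that the algorithm needs more background than uniqueness does, and that it behaves better in two dimensions than in one. They leave the fixed points and the convergence analysis open. The later paper [2] proves local convergence of a Douglas–Rachford method, and global convergence of a convex variant given enough background. To our knowledge, no global convergence theorem was known for error reduction in this model.

This paper answers the question for a cubic sample in an array at least five times as wide. The following statements hold with high probability.

- For a Gaussian sample with the variance of the background, error reduction converges linearly from every starting point if $k\ge(\kappa_d+\varepsilon)n\log n$. It has a spurious fixed point if $k\le(\kappa_d-\varepsilon)n\log n$. The constant $\kappa_d$ tends to zero exponentially fast in the dimension $d$.
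- If $k\ge Cn\log n$, one background serves all samples with a sufficiently small spectrum. For these samples and $k\ge Cn$, the limiting error per pixel is exponentially small in $k/n$.
- If $k\le cn\log n$ and the sample is Gaussian, an open set of starting points is trapped. In particular, no fixed ratio $k/n$ gives global convergence.

The logarithm has a simple source. Frequency space splits into about $n$ cells, each carrying about $k/n$ measurements. A single atypical cell can create a fixed point, and such a cell has probability $e^{-\Theta(k/n)}$.

Section 2 states the model and the theorems. Section 3 proves convergence for general samples. Section 4 constructs the traps. Section 5 establishes the sharp threshold, and Section 6 concludes.

## 2 Phase retrieval with a Gaussian background

Fix $d\ge1$, and let $N\ge2$ and $M\ge5N$ throughout. Put
$$S=\{0,\dots,N-1\}^d\subset\mathbb Z_M^d,\qquad n=N^d,\qquad m=M^d,\qquad k=m-n,\qquad R=m/n .$$
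The sample $x$ is real and supported on $S$. The background $y$ vanishes on $S$ and has independent $\mathcal N(0,1)$ entries elsewhere. We call $x$ a *Gaussian sample* if its entries on $S$ are independent $\mathcal N(0,1)$ variables, independent of $y$.

With the unitary transform $\hat u_j=m^{-1/2}\sum_l u_le^{-2\pi i j\cdot l/M}$, the data are $y$ and $b=|\hat x+\hat y|$. The loss and the error reduction iteration are
$$f(u)=\tfrac12\big\||\hat u+\hat y|-b\big\|_2^2,\qquad u_{p+1}=1_S\,\mathrm{Re}\,\mathcal F^{-1}\big(b\,\mathrm{sgn}(\hat u_p+\hat y)\big),\tag{1}$$
where $u,u_p\in\mathbb R^S$, $\mathrm{sgn}\,w=w/|w|$ and $\mathrm{sgn}\,0=1$.

We also allow (1) to be run with noisy moduli $b'\ge0$ and a biased real background $y'$ vanishing on $S$. The guarantee we seek is
$$\|u_p-x\|_2\le C\big(\rho^p\|u_0-x\|_2+\|b'-b\|_2+\|y'-y\|_2\big)\quad\text{for all }u_0,\ b',\ y',\ p.\tag{2}$$
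"With high probability" means with probability tending to 1 as $N\to\infty$, uniformly in the permitted $M$. Logarithms are natural.

**Theorem 2.1.** *Let $\kappa_d$ be defined by (11). Then $0<\kappa_d\le24(16/27)^{d/2}$. For a Gaussian sample and any $\varepsilon>0$:*

1. *If $k\ge(\kappa_d+\varepsilon)n\log n$, then (2) holds with high probability, with $C$ and $\rho<1$ depending only on $d$ and $\varepsilon$.*
2. *If $k\le(\kappa_d-\varepsilon)n\log n$, then with high probability (1) has a fixed point other than $x$.*

**Theorem 2.2.** *There are $c,C>0$ and $\rho<1$, depending only on $d$, such that for $k\ge Cn$ the following holds with probability at least $1-e^{-ck/n}$. For all samples with $\|\hat x\|_\infty\le c$ simultaneously, (2) holds with the extra term $C\sqrt n\,e^{-ck/n}$ on the right. If $k\ge Cn\log n$, the extra term can be omitted. The same conclusions hold for a Gaussian sample.*

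**Theorem 2.3.** *There is $c=c(d)>0$ such that, for a Gaussian sample and $k\le cn\log n$, the following holds with high probability. The loss has a local minimizer other than $x$, and there is a nonempty open set of starting points from which (1) does not converge to $x$.*

### The iteration in frequency space

We index frequencies by *sites* $t=jN/M$ in the lattice $\Lambda=(N/M)\mathbb Z^d$, and extend all arrays with period $N$. There are $R$ sites per unit volume. For complex numbers write $a\cdot a'=\mathrm{Re}(\bar aa')$. For arrays put
$$\langle v,v'\rangle=\frac1{2R}\sum_{t\text{ in one period}}v_t\cdot v'_t,\qquad\|v\|^2=\langle v,v\rangle .$$
An array is *Hermitian* if $v_{-t}=\bar v_t$.

Let $V$ be the space of transforms of real arrays supported on $S$, and let $P$ be the orthogonal projection onto $V$. Elements of $V$ extend to trigonometric polynomials on $\mathbb R^d$ with spectrum in $[0,1]^d$, where $e^{-2\pi i\xi\cdot t}$ has spectrum $\{\xi\}$. A Hermitian array orthogonal to $V$ is orthogonal to $V+iV$.

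For $w,g\in\mathbb C$ define
$$\ell(w,g)=\tfrac12(|g+w|-|g|)^2,\qquad D(w,g)=(|g+w|-|g|)\,\mathrm{sgn}(g+w).$$
Then $D$ is the gradient of $\ell$ in $w$ when $g+w\ne0$. The function $\sqrt{2\ell}$ is 1-Lipschitz in $w$, and
$$|D|=\sqrt{2\ell}\le|w|,\qquad|D-w|\le2|g|,\qquad\ell(w+e,g)\le\ell(w,g)+D\cdot e+\tfrac12|e|^2 .\tag{3}$$
Also $D(\lambda w,\lambda g)=\lambda D(w,g)$ for $\lambda>0$, and for all complex $\lambda\ne0$ when $g+w\neq0$.

Put $g=\hat x+\hat y$ and $h=\hat u-\hat x\in V$. Up to a constant factor the loss is $F(h)=\frac12\|D(h,g)\|^2$, and (1) becomes $h\mapsto h-PD(h,g)$. By (3),
$$F(h-\theta PD)\le F(h)-\tfrac\theta2\|PD\|^2\qquad(0\le\theta\le1).\tag{4}$$

For a Gaussian sample, the $g_t$ are independent apart from the Hermitian symmetry. Except at the at most $2^d$ sites with $t\equiv-t$, they have density $\gamma(g)=\pi^{-1}e^{-|g|^2}$.

We need three further tools.

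*Sampling.* Fix an even Schwartz function $\psi$ whose transform equals 1 on $[-1,1]^d$ and is supported in $(-\frac32,\frac32)^d$. Let $v$ be bounded with spectrum in $[-1,1]^d$, and let $\Lambda'$ be a translated rectangular lattice with spacings at most $2/5$. Poisson summation gives
$$v(t)=\mathrm{covol}(\Lambda')\sum_{t'\in\Lambda'}v(t')\,\psi(t-t').\tag{5}$$

*The limit space.* Let $\mathcal P$ be the real Hilbert space of complex $L^2(\mathbb R^d)$ functions with spectrum in $[0,1]^d$. Its elements are real analytic, tend to zero at infinity, and satisfy $\|h\|_\infty\le\|h\|$. Let $\mathcal P_0$ be the dense subspace of Schwartz functions with spectrum in $(0,1)^d$.

*Lifting.* Call a site $s$ *central* if $N/8\le s_1\le3N/8$. Given such an $s$ and $\phi\in\mathcal P_0$, put
$$\phi^\sharp(t)=\sum_{a\in N\mathbb Z^d}\Big(\phi(t-s+a)+\overline{\phi(-t-s+a)}\Big).$$
By Poisson summation $\phi^\sharp\in V$. As $N\to\infty$, $\|\phi^\sharp\|\to\|\phi\|$ and $\phi^\sharp(s+\cdot)\to\phi$ locally uniformly.

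*Remark.* The balance between the number of cells and their probability is that of the Erdős–Rényi law [14]. Section 5 uses standard large deviation arguments [15] and the idea of concentration-compactness [16]. Its last step is modelled on Morse index bounds for min–max points [17].

## 3 Global convergence of the algorithm

Convergence follows from a single inequality.

**Lemma 3.1.** *Let $A\ge1$ and $\Delta\ge0$. Suppose that for all $h\in V$ and all Hermitian $w$,*
$$\|h\|\le A\big(\|PD(h+w,g)\|+\|w\|+\Delta\big).\tag{6}$$
*Then (2) holds with the extra term $C\sqrt{2R}\,\Delta$, where $C$ and $\rho<1$ depend only on $A$.*

*Proof.* Put $w=\hat y'-\hat y$ and $\delta=\|b'-b\|+\|w\|+\Delta$. The perturbed iteration is $h_{p+1}=h_p-PD_p$, where
$$D_p=(|\hat u_p+\hat y'|-b')\,\mathrm{sgn}(\hat u_p+\hat y').$$
This array is within $\|b'-b\|$ of $D(h_p+w,g)$. Hence
$$\|h_p\|\le A(\|PD_p\|+\delta),\qquad\|D_p\|\le\|h_p\|+\delta\le A\|PD_p\|+2A\delta .$$
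Since $b'\ge0$, inequality (4) also holds for the perturbed loss. So
$$\|D_{p+1}\|^2\le\|D_p\|^2-\|PD_p\|^2\le\Big(1-\frac1{2A^2}\Big)\|D_p\|^2+4\delta^2 .$$
Iterate this, then use $\|h_p\|\le A(\|D_p\|+\delta)$ and $\|D_0\|\le\|h_0\|+\delta$. ∎

To prove (6) we need only the phases of $g$. Define
$$\omega(\theta)=\begin{cases}\cos^2\theta,&\cos\theta\ge0,\\-\min(1,\tfrac14\cot^2\theta),&\cos\theta<0.\end{cases}$$
This function is Lipschitz, and its mean is $\frac1\pi\big(\frac{3\pi}8-\frac12-\frac54\arctan\frac12\big)>0.03$.

**Lemma 3.2.** *For all $w,g\in\mathbb C$, $\;D(w,g)\cdot w\ge|w|^2\,\omega(\arg g-\arg w)$.*

*Proof.* The cases $w=0$, $g=0$ and $g=-w$ follow from (3). Otherwise we may take $w=1$. Write $g=\alpha+i\beta$ and $\theta=\arg g$. Then
$$D\cdot1=(|g+1|-|g|)\cos\arg(g+1)=\frac{(2\alpha+1)(\alpha+1)}{(|g+1|+|g|)\,|g+1|}.$$
If $\alpha\ge0$, both factors of the middle expression are at least $\cos\theta$. The expression is always at least $-1$, and it is negative only for $-1<\alpha<-\frac12$. In that range the numerator is at least $-\frac18$, and the denominator is at least $2\beta^2\ge\frac12\tan^2\theta$. ∎

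Partition a period into cubes of side $1/J$, called *cells*, where $J=J(d)$ is a large integer. There are $J^dn$ cells. For large $R$ each contains between $cR$ and $CR$ sites. A cell is *good* if, for every angle $\alpha$, the average of $\omega(\arg g_t-\alpha)$ over its sites is at least $0.02$. Otherwise it is *bad*.

**Lemma 3.3.** *If $J$ is large enough, then for all $h\in V$ and all arrays $w$,*
$$\|h\|^2\le C\Big(\langle D(h+w,g),h\rangle+C\|w\|^2+C\big\|\min(|h|,|g|)\,1_{\rm bad}\big\|^2\Big).\tag{7}$$

*Proof.* Let $o_t$ be the oscillation of $h$ on the cell containing $t$. Differentiating (5) and applying Young's inequality gives $\|o\|\le C_dJ^{-1}\|h\|$.

When $w$ is replaced by $w'$, the right side of Lemma 3.2 changes by at most $C(|w|+|w'|)|w-w'|$. Let $h_*$ be the value of $h$ at one site of a good cell, and put $e_t=o_t+|w_t|$. On that cell,
$$D(h_t+w_t,g_t)\cdot h_t\ge|h_*|^2\omega(\arg g_t-\arg h_*)-C(|h_*|+e_t)e_t .$$
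The sum over the cell is therefore at least $\sum(0.01|h_t|^2-Ce_t^2)$, with an absolute constant $C$.

At every site, (3) gives
$$D(h_t+w_t,g_t)\cdot h_t\ge\tfrac12|h_t|^2-C|w_t|^2-C\min(|h_t|,|g_t|)^2 .$$
Use this on the bad cells and sum over all cells. For large $J$, the term $C\|o\|^2$ is at most $0.005\|h\|^2$. ∎

**Proof of Theorem 2.2.** Since $\langle D,h\rangle\le\|PD\|\,\|h\|$, inequality (7) gives (6) with $\Delta=\|g1_{\rm bad}\|$ and $A=A(d)$. It remains to control the bad cells.

Let $x^0$ be an auxiliary Gaussian sample and put $g^0=\hat x^0+\hat y$. Fix a small $c_0>0$. Call a cell *typical* if all of the following hold.

- The average of $\omega(\arg g^0_t-\alpha)$ is at least $0.025$ for every $\alpha$.
- At most a fraction $0.001$ of its sites have $|g^0_t|<\sqrt{c_0}$.
- All its sites have $|\hat x^0_t|\le c_0$.

Each condition fails with probability at most $Ce^{-cR}$. For the first two, use Hoeffding's inequality and a finite net of angles, noting that each independent variable occurs at most twice. For the third, $\hat x^0_t$ is Gaussian with second moment $1/R$. By (5) and Minkowski's inequality, its maximum over a cell has $L^p$ norm at most $C\sqrt{p/R}$. Take $p$ to be a small multiple of $R$.

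Suppose $\|\hat x\|_\infty\le c_0$. On a typical cell $|g-g^0|\le2c_0$. The average that defines goodness is then at least $0.025-0.002-C\sqrt{c_0}\ge0.02$. So typical cells are good for all such samples at once.

If $k\ge Cn\log n$, a union bound shows that all cells are typical with the stated probability, and then $\Delta=0$. In general,
$$2R\,\Delta^2\le\sum_{t\text{ in atypical cells}}(|\hat y_t|+c_0)^2 .$$
By Cauchy–Schwarz, the right side has expectation at most $Cme^{-cR}$. Markov's inequality and Lemma 3.1 finish the proof, after decreasing $c$. For a Gaussian sample, take $x^0=x$ and use $|g_t^0|^2$ in the last sum. ∎

## 4 Traps when the background is short

The idea is to find a window of frequencies on which the data nearly admit a second solution, with no other approximate solution between the two.

**Proof of Theorem 2.3.** Fix $\phi\in\mathcal P_0$ with $\phi(0)=1$. Let $T$ be a large constant and put $\eta=T^{-d-1}$. Split $\Lambda=\Lambda_+\cup\Lambda_-$ according to the parity of the first index. Constants $C$ below do not depend on $T$. We look for a central site $s$ such that
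$$\Big|g_{s+t}-\frac{-1\pm i}2\,\phi(t)\Big|\le\eta\qquad(t\in\Lambda_\pm,\ |t|\le T),\tag{8}$$
$$\frac1R\sum_{t\in\Lambda,\ |t|>T}|g_{s+t}|^2\,|t|^{-d-1}\le C/T.\tag{9}$$

*Such a site exists.* Event (8) has probability at least $e^{-C_TR}$. By Markov's inequality, the part of (9) with $|t|\le\sqrt N$ is at most $C/T$ with probability at least $1/2$, independently of (8). There are at least $c\sqrt n$ disjoint balls of radius $\sqrt N$ about central sites, and they give independent trials. If $R$ is at most a small multiple of $\log n$, each trial succeeds with probability at least $n^{-1/4}$. So one of them succeeds with high probability. Also $\max|g_t|\le\log n$ with high probability, which controls the rest of (9).

*A second point of small loss.* The numbers $\frac{-1\pm i}2\phi$ and $\frac{-1\pm i}2\phi+\phi$ have equal modulus. So (8) and (3) give
$$F(\phi^\sharp)\le CT^{-2}+o(1)<1/T .$$

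*A barrier.* Let $h\in V$ satisfy $F(h)<1/T$, and put $v=h(s+\cdot)$. The functions
$$\Phi_\pm=|v|^2+\big((-1\pm i)\phi\big)\cdot v$$
are bounded and have spectrum in $[-1,1]^d$. Put $e_t=|D(v(t),g_{s+t})|$, so that $|v(t)|\le2|g_{s+t}|+e_t$.

For $t\in\Lambda_\pm$ with $|t|\le T$, the value $\Phi_\pm(t)$ is within $2\eta|v(t)|$ of $|g_{s+t}+v(t)|^2-|g_{s+t}|^2$. Hence $|\Phi_\pm(t)|\le C(\eta+e_t+e_t^2)$ there. At all other sites, $|\Phi_\pm(t)|\le C(1+|g_{s+t}|^2+e_t^2)$.

Apply (5) on $\Lambda_\pm$, which is allowed because $M\ge5N$. With (9) and $F(h)<1/T$, this gives
$$|\Phi_\pm(0)|=\big||h(s)|^2-\mathrm{Re}\,h(s)\pm\mathrm{Im}\,h(s)\big|\le CT^{-1/2}.\tag{10}$$
For large $T$, these two inequalities force $h(s)$ to lie within $1/3$ of $0$ or of $1$.

Consider the connected component of $\{F<1/T\}$ that contains $\phi^\sharp$. It is open and bounded, and $|h(s)-1|\le1/3$ on it. The minimum of $F$ over its closure is attained inside it, and is a nonzero local minimizer. By (4), the iteration never leaves the component. ∎

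By (4), every local minimizer is a fixed point of the iteration.

## 5 The sharp threshold

In this section $x$ is a Gaussian sample.

### 5.1 The constant

A *profile* is a measurable family $q=(q_t)_{t\in\mathbb R^d}$ of probability densities on $\mathbb C$. It describes the local distribution of the Fourier coefficients. Its cost and its loss are
$$\mathcal E(q)=\int\mathrm{KL}(q_t)\,dt,\qquad F_q(h)=\iint\ell(h(t),g)\,q_t(g)\,dg\,dt,$$
where $\mathrm{KL}(q_t)=\int q_t\log(q_t/\gamma)\,dg$. We say that $h\in\mathcal P$ is *critical* for $q$ if
$$\iint D(h(t),g)\cdot\phi(t)\,q_t(g)\,dg\,dt=0\qquad\text{for all }\phi\in\mathcal P .$$
Define
$$I_d=\inf\{\mathcal E(q):\ \text{some }h\in\mathcal P\setminus\{0\}\text{ is critical for }q\},\qquad\kappa_d=1/I_d .\tag{11}$$

Write $\Psi(w)=\int\ell(w,g)\gamma(g)\,dg$ and $\mu=1-2^{-1/2}$.

**Lemma 5.1.** *We have $\nabla\Psi(w)\cdot w\ge\mu|w|^2$ and $\Psi(w)\ge\frac\mu2|w|^2$. Moreover $I_d\ge\frac1{24}(27/16)^{d/2}$.*

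*Proof.* The average of $D(1,g)\cdot1$ over the circle $|g|=r$ is $1-K(r)$, where $K(r)=r\,\mathbb E\cos\varphi$ and $\varphi=\arg(1+re^{i\theta})$.

For $r<1$ we have $\mathbb E\cos2\varphi=\mathbb E\frac{1+re^{i\theta}}{1+re^{-i\theta}}=1-r^2$. Hence $K(r)\le r\sqrt{1-r^2/2}\le2^{-1/2}$.

For $r=1/\tau>1$,
$$K(r)=\frac1\tau\frac d{d\tau}\mathbb E|e^{i\theta}+\tau|=\sum_{l\ge1}2l\binom{1/2}{l}^2\tau^{2l-2}\le K(1).$$
This proves the first inequality. The second follows by integrating along rays.

Now let $h\ne0$ be critical for $q$, and test with $\phi=h$. Pinsker's inequality $\|q_t-\gamma\|_1\le\sqrt{2\mathrm{KL}(q_t)}$ gives
$$\mu\|h\|_2^2\le\int|h|^2\sqrt{2\mathrm{KL}(q_t)}\,dt\le\|h\|_4^2\sqrt{2\mathcal E(q)} .$$
Beckner's inequality [18] states that $\|\hat u\|_4^4\le(16/27)^{d/2}\|u\|_{4/3}^4$ on $\mathbb R^d$. The spectrum of $h$ has measure at most 1, so $\|h\|_4^4\le(16/27)^{d/2}\|h\|_2^4$. Finally $2/\mu^2<24$. ∎

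### 5.2 Above the threshold

For a site $s$, define the empirical measure
$$\nu_s=\frac1R\sum_{t\in\Lambda}\delta_{(t,\,g_{s+t})}\quad\text{on }\mathbb R^d\times\mathbb C .$$
We write $\nu_s\to q$ for vague convergence to $q_t(g)\,dg\,dt$. No mass escapes in the variable $g$ in that case. So the convergence extends to bounded, almost everywhere continuous test functions with bounded support in $t$.

**Lemma 5.2.** *Let $\beta<\infty$ and assume $\log n\le\beta R$. There are events of high probability with the following property. Along any sequence of realizations in these events with $N\to\infty$, and for any choice of sites $s$, every vague limit of $\nu_s$ is a profile of cost at most $\beta$.*

*Proof.* For $\phi\in C_c(\mathbb R^d\times\mathbb C)$, put $\mathcal L(\phi)=\int\log\big(\int e^{\phi}\gamma\,dg\big)dt$. Fix $\delta>0$. We claim that, with high probability,
$$\nu_s(\phi)\le\mathcal L(\phi)+\beta+\delta\qquad\text{for all }s .$$

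If the sites involved are disjoint from their mirror images, they carry independent variables with density $\gamma$. Chernoff's bound then gives failure probability at most $e^{-R(\beta+\delta-o(1))}$. A union bound over the $nR$ sites suffices.

The remaining $s$ lie within a bounded distance of $2^d$ points. For them, Chebyshev's inequality and equicontinuity in $s$ show that $\nu_s(\phi)\to\iint\phi\gamma\le\mathcal L(\phi)$ uniformly, in probability. This proves the claim.

Diagonalize over $\delta$ and a countable dense family of $\phi$. Every limit $\nu$ then satisfies $\nu(\phi)\le\mathcal L(\phi)+\beta$ for all $\phi\in C_c$. By approximation, the same holds for bounded Borel $\phi$ with bounded support in $t$.

Large positive and negative multiples of functions of $t$ alone show that the first marginal of $\nu$ is Lebesgue measure. Large multiples of indicators of null sets show that $\nu$ has a density $q$. Truncations of $\log(q/\gamma)$ then give $\mathcal E(q)\le\beta$. ∎

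**Proposition 5.3.** *Let $0<\beta<I_d$. There is $A=A(d,\beta)$ such that, if $\log n\le\beta R$, then (6) holds with $\Delta=0$ with high probability.*

*Proof.* By Section 3, each cell is bad with probability at most $Cn^{-c/\beta}$. These events have a dependency graph of bounded degree, since only mirror sites are dependent. A union bound therefore gives a constant $K$ such that, with high probability, no ball of radius $\log n$ meets more than $K$ bad cells. We work on this event and on that of Lemma 5.2.

Suppose that no $A$ works for all large $N$. Then along a sequence with $N\to\infty$ there are $h\ne0$ in $V$, Hermitian $w$, and positive $\epsilon_N\to0$ such that
$$\|PD\|+\|w\|\le\epsilon_N\|h\|,\qquad D=D(h+w,g).$$
By (7), $\|h\|\le C\|h1_{\rm bad}\|$.

*Locating a bump.* Put
$$\chi(t)=\min\big(1,(\log n/|t|)^{d+1}\big),\qquad Z=|h|^2+\epsilon_N^{-1}(|PD|^2+|w|^2).$$
In each bad cell choose a site $s$ where $|h|$ is largest. The translates $\chi(\cdot-s)$, over these sites and their periodic copies, have sum at most $CK$. So, summing over the chosen sites in one period,
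$$\sum_s\frac1R\sum_{t\in\Lambda}\chi(t)Z_{s+t}\le C\|h\|^2\le C\sum_s|h(s)|^2 .$$
Hence some $s$ has $a=|h(s)|>0$ and
$$\frac1R\sum_{t\in\Lambda}\chi(t)Z_{s+t}\le Ca^2.\tag{12}$$

By (5) and (12), the functions $v_N=h(s+\cdot)/a$ and their gradients are bounded by $C(1+|t|)^{d+1}$. Pass to a subsequence along which $v_N\to v$ locally uniformly, $a\to a_*\in[0,\infty]$, and $\nu_s\to q$. Then $|v(0)|=1$, and $v$ has spectrum in $[0,1]^d$. By (12) and Fatou's lemma, $v\in L^2$. So $v\in\mathcal P\setminus\{0\}$, and $\mathcal E(q)\le\beta$.

*The limiting equation.* For $\phi\in\mathcal P_0$, the periodization of $\phi(\cdot-s)$ lies in $V+iV$. It is therefore orthogonal to $D-PD$. By (12), $PD/a$ and $w/a$ tend to zero in the weighted mean square. Hence
$$\frac1R\sum_{t\in\Lambda}D\big(v_N(t)+w_{s+t}/a,\ g_{s+t}/a\big)\cdot\phi(t)\to0 .$$
The first factor is bounded by $|v_N(t)|+|w_{s+t}|/a$. Away from the null sets $\{g=0\}$ and $\{g=-a_*v(t)\}$, it depends continuously on its arguments, including at $a_*=0$ and $a_*=\infty$. In the limit,
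$$\iint D_*(t,g)\cdot\phi(t)\,q_t(g)\,dg\,dt=0,\qquad D_*=\begin{cases}(v\cdot\mathrm{sgn}\,g)\,\mathrm{sgn}\,g,&a_*=0,\\ D(v,g/a_*),&0<a_*<\infty,\\ v,&a_*=\infty.\end{cases}$$

By density this holds for all $\phi\in\mathcal P$. The choice $\phi=v$ excludes $a_*=0$ and $a_*=\infty$. So $a_*v$ is a nonzero critical point for a profile of cost at most $\beta<I_d$, a contradiction. ∎

Proposition 5.3 and Lemma 3.1 prove Theorem 2.1(1). They also show that $I_d<\infty$, since otherwise the proposition would exclude the fixed points supplied by Theorem 2.3. With Lemma 5.1, this gives the stated bounds on $\kappa_d$.

### 5.3 A nondegenerate critical point of nearly minimal cost

For the converse we need a critical point that survives when the profile is replaced by finitely many samples. The Hessian of $\ell$ in $w$ is
$$H(w,g)=\mathrm{Id}-\frac{|g|}{|g+w|}\,\Pi\le\mathrm{Id},$$
where $\Pi$ is the orthogonal projection onto $i(g+w)\mathbb R$.

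Call a profile *regular* if $q\le C\gamma$ and $q_t=\gamma$ for large $|t|$. The map $w\mapsto H(w,\cdot)$ is continuous into $L^1(\gamma)$. So for regular $q$ the loss $F_q$ is $C^2$ on $\mathcal P$, and
$$F_q''(h)[e,e]=\int\mathcal H_te\cdot e\,dt,\qquad\mathcal H_t=\int H(h(t),g)\,q_t(g)\,dg .$$
The matrices $\mathcal H_t$ are bounded and tend to $\nabla^2\Psi(0)=\frac12\mathrm{Id}$ at infinity.

We use two elementary facts.

**(A)** Multiplication by a function maps $\mathcal P$ to $L^2$ with norm at most the smaller of its $L^2$ and $L^\infty$ norms. This operator is Hilbert–Schmidt if the function is in $L^2$. Hence it is also compact if the function is bounded and vanishes at infinity.

**(B)** For $w\ne0$, the six real functions of $g$ given by $1$, the two components of $D(w,g)$ and the three entries of $H(w,g)$ are linearly independent on every set of positive measure.

To see (B), note that these functions are real analytic off $\{0,-w\}$, so any relation holds everywhere. Let $g\to-w$ from each direction. The blow-up of $H$ forces its coefficients to vanish. The limits of $D$ fill a circle, so the other coefficients vanish too.

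**Lemma 5.4.** *For every $\varepsilon>0$, some regular profile of cost less than $I_d+\varepsilon$ has a nonzero critical point.*

*Proof.* Take $q$ with $\mathcal E(q)<I_d+\varepsilon$ and a critical point $h\ne0$. In this proof $P$ denotes the projection onto $\mathcal P$.

Write the mean of $D(h(t),g)$ as $a(t)h(t)$ under $q_t$, and as $a_0(t)h(t)$ under $\gamma$. Then $P(ah)=0$. Pinsker's inequality gives $a-a_0\in L^2$, and $a_0(t)\to\frac12$ as $h(t)\to0$. By (A), the operator $e\mapsto P(ae)$ on $\mathcal P$ is $\frac12\mathrm{Id}$ plus a compact operator. Its range is therefore closed, with a finite-dimensional orthogonal complement $Y$.

Let $\Sigma_t$ be the covariance matrix of $D(h(t),g)$ under $q_t$. By (B) it is positive definite almost everywhere. So the map
$$T:\mathcal P\times Y\to\mathcal P,\qquad T(e,c)=P(ae+\Sigma c),$$
is onto.

*Truncation.* Let $\eta\to0$ and put $U=\{|h|\ge\eta\}$, a compact set. For $t\in U$, discard the part of $q_t$ where $q_t(g)$ or $|g|$ exceeds a large level, and spread the lost mass uniformly over the unit disc. Call the result $\tilde q_t$, with corresponding $\tilde a$ and $\tilde\Sigma$. By dominated convergence, the level can be chosen so that
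$$\int_U\|\tilde q_t-q_t\|_1^2\,dt\le\eta^4,\qquad\int_U\mathrm{KL}(\tilde q_t)\,dt\le\mathcal E(q)+\eta .$$

*Restoring criticality.* For $\|e\|+\|c\|\le\eta/2$, define a regular profile $q'$ as follows. Off $U$ it is $\gamma$. On $U$ it is the law of $(1+e/h)g$, where $g$ has density
$$\tilde q_t(g)\,\big(1+c(t)\cdot(D(h(t),g)-\tilde a(t)h(t))\big).$$
By the homogeneity of $D$, the gradient of $F_{q'}$ at $h+e$ is
$$\Theta(e,c)=P\Big[1_U\,(1+e/h)(\tilde ah+\tilde\Sigma c)+1_{U^c}\nabla\Psi(h+e)\Big].$$
Since $P(ah)=0$,
$$\|\Theta(0,0)\|\le C\eta^2+\eta\,\|a-a_0\|_{L^2(U^c)}=o(\eta).$$

The derivative of $\Theta$ tends to $T$ in operator norm, uniformly on the stated ball. This follows from (A), the bound $|\tilde\Sigma|\le|h|^2$, and the fact that $\nabla^2\Psi(h+e)$ and $a_0$ are uniformly close to $\frac12$ on $U^c$. The contraction principle, applied with a right inverse of $T$, now gives a zero $(e,c)$ of $\Theta$ of norm $o(\eta)$. Thus $h+e\neq0$ is critical for $q'$.

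*The cost.* The factor containing $c$ raises the relative entropy at $t$ by at most $C|c||h|(1+\mathrm{KL}(\tilde q_t))$. The integral of this is $o(1)$.

Multiplying a variable with second moment $u$ by $\lambda=1+e/h$ changes its relative entropy by
$$(|\lambda|^2-1-\log|\lambda|^2)+(|\lambda|^2-1)(u-1).$$
Here $\lambda-1$ is $o(1)$ in both $L^2(U)$ and $L^\infty(U)$. The Gaussian maximizes entropy at a given second moment, so $\mathrm{KL}\ge u-1-\log u$. Hence $|u-1|\le C(\sqrt{\mathrm{KL}}+\mathrm{KL})$, and this change also integrates to $o(1)$. So $\mathcal E(q')\le\mathcal E(q)+o(1)$. ∎

**Lemma 5.5.** *For every $\varepsilon>0$ there are $\sigma\in(0,\frac18]$ and $A\ge1$ with the following property. For every $\tau>0$ there exist a regular profile $q$ with $\mathcal E(q)<I_d+\varepsilon$, a critical point $h\ne0$, a finite-dimensional subspace $E\subset\mathcal P_0$, a ball $B$ centred at $0$, and $\eta>0$, such that:*

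*(a) $|\mathcal H_t|\le A$, and $F_q''(h)\ge2\sigma$ on $E^\perp$;*

*(b) $\int_B\mathcal H_t\xi\cdot\xi+\int_{B^c}|\xi|^2\le-2\sigma\|\xi\|^2$ for $\xi\in E$;*

*(c) $|\xi(t)|\le\tau\|\xi\|$ for $\xi\in E$ and $t\notin B$;*

*(d) $q_t(g)=0$ whenever $t\in2B$ and $|g+h(t)|<\eta$.*

*Proof.* Start with $q$ and $h$ from Lemma 5.4.

*Removing degeneracy.* Let $\varphi$ be the vector of the six functions in (B) at $w=h(t)$. For almost every $t$, the matrix $\int\varphi\varphi^{T}(1+|\varphi|)^{-1}q_t\,dg$ is invertible. So some combination $\beta_t$ of the components of $\varphi/(1+|\varphi|)$, measurable in $t$, satisfies
$$\int\beta_tq_t=0,\qquad\int\beta_tD\,q_t=0,\qquad\int\beta_tH\,q_t=-\mathrm{Id}.$$
Choose a bounded set $U$ of positive measure on which $\beta_t$ is uniformly bounded. On $U$, replace $q_t$ by $q_t(1+\alpha\beta_t)$ with small $\alpha>0$. The point $h$ stays critical, and the Hessian decreases by $\alpha\int_U|e|^2$. By analyticity, this integral is positive for $e\ne0$.

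By (A), the original Hessian is $\frac12\mathrm{Id}$ plus a compact operator. Its nonpositive spectral subspace is finite-dimensional. The new Hessian is negative definite on that subspace, and for small $\alpha$ it is uniformly positive on the orthogonal complement. In particular it is invertible.

Approximate that subspace by $E\subset\mathcal P_0$. For some $\sigma$, the Hessian is at most $-4\sigma$ on $E$ and at least $4\sigma$ on $E^\perp$. Put $A=1+\sup_t|\mathcal H_t|$. Given $\tau$, choose $B$ so large that (c) holds and that (b) holds with $3\sigma$ in place of $2\sigma$.

*Avoiding the singularity.* For $t\in2B$, condition $q_t$ on $|g+h(t)|\ge2\eta$. This changes the gradient at $h$ by $O(\eta^2)$. It changes the matrices $\int H(w,g)q_t\,dg$ by $O(\eta)$, uniformly for bounded $w$. By the inverse function theorem, the new profile has a critical point within $O(\eta^2)$ of $h$. For small $\eta$, properties (a)–(d) hold at this point. Both modifications change the cost by arbitrarily little. ∎

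### 5.4 Below the threshold

**Proof of Theorem 2.1(2).** By Theorem 2.3, we may assume $c\log n\le R\le(\kappa_d-\varepsilon)\log n+1$. Take the objects of Lemma 5.5 with $\mathcal E(q)<1/(\kappa_d-\varepsilon)$. The value of $\tau$, which depends only on $A$ and $\sigma$, is fixed in Step 4.

*Step 1: the profile occurs somewhere.* Fix finitely many test functions and a tolerance. For a central site $s$, consider the event that $\nu_s$ agrees with $q$ on these functions within the tolerance, and that
$$|g_{s+t}+h(t)|\ge\eta/2\qquad(t\in\Lambda\cap B).\tag{13}$$
This event involves only a bounded window.

Change the law of each $g_{s+t}$ in the window to the average of $q$ over the lattice cube at $t$. By convexity, the new law has relative entropy at most $R\,\mathcal E(q)$. Under it the event has probability $1-o(1)$, by Chebyshev's inequality and (d). The entropy inequality
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\ge\mathbb Q(\Omega)\log\frac1{\mathbb P(\Omega)}-\log2$$
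shows that the original probability of the event is at least $e^{-R(\mathcal E(q)+o(1))}\ge n^{-1+c}$. There are order $n$ disjoint central windows, and they are independent. So one of them succeeds with high probability.

Since $R\ge c\log n$, with high probability the average of $|g_t|^2$ over every unit cube is also bounded by a constant. Almost surely no $g_t$ vanishes.

By diagonalization, it now suffices to consider a sequence of realizations that have these two properties and have central sites $s$ satisfying (13) and $\nu_s\to q$. We show that a spurious fixed point exists for large $N$.

*Step 2: a barrier that needs only local control.* We claim that for some $L$ and all small $r>0$,
$$F_q(h+e)\ge F_q(h)+\tfrac\sigma4\|e\|^2\qquad\big(e\in E^\perp,\ \sup_{|t|\le L}|e(t)|\le r\big),\tag{14}$$
$$F_q(h+\xi)\le F_q(h)-\tfrac\sigma2\|\xi\|^2\qquad(\xi\in E,\ \|\xi\|\le r).\tag{15}$$
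Inequality (15) follows from (b) and $\mathcal H_t\le\mathrm{Id}$.

For (14), note that for small $|w|$ and all $e\in\mathbb C$,
$$\Psi(w+e)-\Psi(w)-\nabla\Psi(w)\cdot e\ge|e|^2/8 .$$
For small $e$ this follows from $\nabla^2\Psi(0)=\frac12\mathrm{Id}$. For the other $e$ it follows from Lemma 5.1, since $\mu/2>1/8$. Apply this on $|t|>L$, and Taylor's formula on $|t|\le L$. Since $h$ is critical, it remains to show that for large $L$,
$$Q_L(e):=\int_{|t|\le L}\mathcal H_te\cdot e+\tfrac14\int_{|t|>L}|e|^2\ \ge\ \sigma\|e\|^2\qquad(e\in E^\perp).$$

Suppose that unit vectors $e_L\in E^\perp$ violate this and converge weakly, hence locally uniformly, to $e$. The forms $Q_L$ eventually increase with $L$. Therefore
$$\liminf Q_L(e_L)\ge F_q''(h)[e,e]+\tfrac14(1-\|e\|^2)\ge2\sigma,$$
a contradiction.

*Step 3: a min–max point.* Choose $\phi_N\in\mathcal P_0$ converging to $h$ slowly, and put $h_N=\phi_N^\sharp$. Then $h_N(s+\cdot)\to h$ locally uniformly. Also $F(h_N+\xi^\sharp)\to F_q(h+\xi)$, uniformly on bounded subsets of $E$.

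Let $e_N$ minimize
$$\Phi(e)=\max_{\xi\in E,\ \|\xi\|\le r}F(h_N+e+\xi^\sharp)$$
over all $e\in V$ with $e\perp E^\sharp$ and $\sup_{|t|\le L}|e(s+t)|\le r$. The minimum exists because $F$ is coercive. By (15),
$$F(h_N+e_N)\le\Phi(0)\to F_q(h).$$

By (3), (5) and the bound on the local averages of $|g|^2$, the functions $e_N$ are uniformly bounded and equicontinuous. Let $e$ be a locally uniform limit of $e_N(s+\cdot)$. It has spectrum in $[0,1]^d$ and is orthogonal to $E$. Fatou's lemma gives $F_q(h+e)\le F_q(h)$. Since $\Psi(w)\ge\frac\mu2|w|^2$, this forces $e\in L^2$, and then (14) gives $e=0$. So $e_N(s+\cdot)\to0$ locally uniformly, and the supremum constraint is inactive.

It follows that, uniformly for $\|\xi\|\le r$,
$$F(h_N+e_N+\xi^\sharp)-F(h_N+e_N)\to F_q(h+\xi)-F_q(h).$$
Here the sites far from $\pm s$ are negligible, because $|\ell(w+\xi,g)-\ell(w,g)|\le\sqrt{2\ell}\,|\xi|+\frac12|\xi|^2$. By (15), a maximizer $\xi_N$ in $\Phi(e_N)$ tends to $0$.

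Put $v=h_N+e_N+\xi_N^\sharp$. Then $v(s+\cdot)\to h$, so $v\ne0$. Let $\Gamma(w)$ be the one-sided derivative of $F$ at $v$ in the direction $w$. For large $N$, the construction gives two properties.

- **(P1)** $\Gamma\le0$ on $E^\sharp$.
- **(P2)** For every sufficiently small $\phi\in V$, some $\xi\in E$ with $\|\xi\|\le2r$ satisfies $F(v+\phi+\xi^\sharp)\ge F(v)$.

For (P2), split $\phi$ into its components in $E^\sharp$ and orthogonal to $E^\sharp$, and use the minimality of $e_N$.

*Step 4: the min–max point is a fixed point.* The loss fails to be smooth at $v$ exactly when the set $Z=\{t:g_t+v_t=0\}$ is nonempty. By (13), $Z$ avoids $\pm(s+B)$. We have
$$\Gamma(w)=\frac1{2R}\Big(\sum_{t\notin Z}D(v_t,g_t)\cdot w_t-\sum_{t\in Z}|g_t||w_t|\Big).$$

Put $H_t=H(v_t,g_t)$ on $\pm(s+B)$ and $H_t=\mathrm{Id}$ elsewhere. Define $Q(w)=\langle Hw,w\rangle+\frac\sigma2\|w\|^2$. If $r$ was chosen small enough, Taylor's formula on $\pm(s+B)$ gives
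$$F(v+w)\le F(v)+\Gamma(w)+\tfrac12Q(w)\quad\text{for }w\in V\text{ with }|w|\le3r\text{ on }s+B.\tag{16}$$
At the other sites this uses (3), or the identity $\ell(v_t+w_t,g_t)=\frac12(|w_t|-|g_t|)^2$ on $Z$.

By (13), the matrices $H_t$ are uniformly bounded. The unit ball of $V$ is uniformly bounded and equicontinuous. So $\nu_s\to q$, (a) and (b) give, for large $N$,
$$|Q(w)|\le(A+2)\|w\|^2\quad(w\in V),\qquad Q(\xi^\sharp)\le-\sigma\|\xi\|^2\quad(\xi\in E).$$
Hence, with $A'$ depending only on $A$ and $\sigma$,
$$Q(\phi+\xi^\sharp)\le A'\|\phi\|^2-\tfrac\sigma2\|\xi\|^2.\tag{17}$$
We take $\tau=\frac1{24}\sqrt{\sigma/A'}$.

Apply (P2) to $\pm\phi$, obtaining $\xi_\pm$, and put $w^\pm=\pm\phi+\xi_\pm^\sharp$. By (P1),
$$\Gamma(w^+)+\Gamma(w^-)=\Gamma(\xi_+^\sharp+\xi_-^\sharp)-\Delta\le-\Delta,$$
where
$$\Delta=\frac1{2R}\sum_{t\in Z}|g_t|\big(|w^+_t|+|w^-_t|-|w^+_t+w^-_t|\big)\ge0 .$$
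Adding (16) for $w^+$ and $w^-$ and using (17) gives
$$\Delta+\tfrac\sigma4\big(\|\xi_+\|^2+\|\xi_-\|^2\big)\le A'\|\phi\|^2.\tag{18}$$
In particular $\|\xi_\pm\|\le2\sqrt{A'/\sigma}\,\|\phi\|$.

Suppose that $t\in Z$. The Dirichlet kernel in $V+iV$ that peaks at $t$ with value 1 has squared norm $\frac12$. Write it as $\phi_1+i\phi_2$ with $\phi_1,\phi_2\in V$. At least one nonzero $\phi_j$ satisfies $|\phi_j(t)|\ge\|\phi_j\|$. Let $\phi$ be a small multiple of it.

By (c), $|\xi^\sharp(t)|\le3\tau\|\xi\|$ for large $N$. So
$$|w^+_t|+|w^-_t|-|w^+_t+w^-_t|\ge2|\phi(t)|-6\tau(\|\xi_+\|+\|\xi_-\|)\ge\|\phi\|.$$
Now (18) gives $|g_t|\,\|\phi\|\le2RA'\|\phi\|^2$, which fails for small enough $\phi$. Thus $Z$ is empty.

The functional $\Gamma$ is therefore linear, and by (P1) it vanishes on $E^\sharp$. Then (P2), (16) and (17) give $\Gamma(\pm\phi)\ge-\frac{A'}2\|\phi\|^2$ for all small $\phi\in V$. So $\Gamma=0$ on $V$, which means $PD(v,g)=0$. Hence $v\ne0$ is a fixed point. ∎

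## 6 Conclusion

In the Gaussian background model, uniqueness needs a background proportional to the sample. Global convergence of error reduction needs an extra logarithm. For Gaussian samples the transition is sharp at $k=\kappa_dn\log n$, and linear convergence and stability hold as soon as it is passed. The exponential decay of $\kappa_d$ is consistent with the observation in [1] that higher dimension helps.

Several questions remain. We have not evaluated $\kappa_d$. The fixed points constructed near the threshold may be saddles, so the best constant in Theorem 2.3 may be smaller than $\kappa_d$. Below the threshold, our results concern the worst starting point and do not determine the success rate of a particular initialization, such as that of [1]. Finally, Theorem 2.2 does not cover samples with spectral peaks well above the background level.
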